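# DISTRIBUTIONALLY ROBUST JOINT CHANCE CONSTRAINED PROBLEMS UNDER GENERAL CONDITIONAL MOMENTS INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study distributionally robust chance constrained problems (DRCCPs) whose uncertainty is revealed over several periods. The conditional means and the unconditional covariances of the innovations range over convex and compact sets. We assume that the safe set is closed and jointly convex in decisions and disturbances. We also assume a nondegenerate Kronecker form for the covariances, which for right-hand side uncertainty only asks that positive definite covariances be allowed. For every risk level and every horizon, and with arbitrary Borel recourse in a convex compact set, we obtain an equivalent finite-dimensional convex program. Its constraint function is given by a backward recursion. We make it explicit in two cases without recourse: by a semidefinite program for linear state constraints with known means and bounded state covariances, and by second-order cone constraints and support functions for running sums. In the latter case, ignoring the conditional information can inflate the safety margin by a factor of order at least log T over T periods.

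**1. Introduction.** Inventory, reservoir and portfolio models often require a whole trajectory to remain safe with high probability, although little is known about its distribution. A DRCCP imposes this requirement for every distribution in an information set. Whether the resulting problem is convex depends on that set and on the constraints.

For one linear inequality, El Ghaoui et al. [7] and Calafiore and El Ghaoui [5] derived conic forms under mean and covariance information. Ding, Huang and Xiao [6, Theorem 2.2] let the two moments vary in arbitrary convex compact sets and expressed the constraint through support functions. Yang and Xu [18] treated nonlinear constraints with a convex unsafe set.

For several inequalities, Zymler et al. [19] gave a semidefinite approximation that is essentially exact after a nonconvex optimization over scaling parameters. Xie and Ahmed obtained a conic form for two-sided constraints [16] and several sufficient conditions for convexity [17]. Hanasusanto et al. [8] obtained conic forms for positively homogeneous dispersion measures, and Shen and Jiang [13] proved convexity for right-hand side uncertainty over Wasserstein balls with a log-concave center. See [10] for a survey.

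In multi-period models such as that of Van Parys et al. [14], the disturbances are only assumed to be uncorrelated. One often knows more, namely that the past predicts the next disturbance only within given limits. Marshall [11] and Birnbaum and Marshall [3] proved sharp probability bounds under martingale information of this kind. However, an unconditional covariance constraint is a budget shared by all histories, so a one-period convexity result cannot simply be applied period by period. This raises the question whether the convex reformulation of [6] survives with many periods, many constraints and conditional information.

We answer this question affirmatively for the model of Section 2. The main tool is an inequality for convex envelopes that is concave *jointly* in the safe set and in the matrix multiplier of the covariance constraint. Section 3 treats linear state constraints by semidefinite programming. Section 4 gives a conic form for running sums, whose one-period case is [6, Theorem 2.2], and measures the gain in conservatism. Section 5 concludes.

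**2. DRCCP under the general conditional moments information.** Let $\Xi_1,\dots,\Xi_T$ be random $d\times k$ matrices, let $w:\mathbb R^n\to\mathbb R^k$ be affine, and call $\zeta_t=\Xi_tw(x)$ the disturbance of period $t$. A policy $y$ consists of Borel functions $y_t=y_t(\zeta_1,\dots,\zeta_t)$ with values in a nonempty convex compact subset $Y$ of a Euclidean space. There is no recourse when $Y$ is a point. Write $h_t=(\zeta_1,y_1,\dots,\zeta_t,y_t)$. We consider

$$
\min_{x\in\chi,\;y}\ c^\top x\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P}\mathbb P\big((x,h_T)\in\mathcal S\big)\ge1-\varepsilon, \tag{1}
$$

where $0<\varepsilon<1$, $\chi$ is convex and compact, and $\mathcal S$ is closed and convex.

Let $\mathcal U_\mu^t\subset\mathbb R^{d\times k}$, $\mathcal U_\Sigma\subset\mathbb S^k_+$ and $\mathcal U_C\subset(\mathbb S^d_+)^T$ be nonempty, convex and compact, where $\mathbb S_+$ denotes the positive semidefinite cone. The set $\mathcal P$ consists of the laws of square integrable processes, adapted to some filtration $(\mathcal F_t)_{t=0}^T$, such that

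$$
M_t:=\mathbb E[\Xi_t\mid\mathcal F_{t-1}]\in\mathcal U^t_\mu\ \text{ a.s.},\qquad
\mathbb E\big[(\Xi_t-M_t)_{ia}(\Xi_t-M_t)_{jb}\big]=(C_t)_{ij}\Sigma_{ab} \tag{2}
$$

for some $C=(C_1,\dots,C_T)\in\mathcal U_C$ and $\Sigma\in\mathcal U_\Sigma$. The $\sigma$-algebra $\mathcal F_0$ need not be trivial. We use the following condition.

(C1) Some $C\in\mathcal U_C$ has $C_t\succ0$ for all $t$.

The Kronecker form $C_t\otimes\Sigma$ in (2) is no restriction for right-hand side uncertainty ($k=1$, $w\equiv1$, $\mathcal U_\Sigma=\{1\}$). Nor is it one for the single constraint of [6] ($d=T=1$, $\mathcal U_C=\{1\}$).

We write $\delta^*(\cdot\,|\,\mathcal U)$ for the support function of $\mathcal U$, using $\langle\Lambda,C\rangle=\sum_t\operatorname{tr}(\Lambda_tC_t)$ for tuples. The function

$$
\sigma(x)=\sqrt{\delta^*\big(w(x)w(x)^\top\,|\,\mathcal U_\Sigma\big)}
$$

is a maximum of seminorms of $w(x)$, and hence convex.

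For fixed $x$, call a process *admissible* if it has the form $\zeta_t=M_tw(x)+X_t$, where $M_t\in\mathcal U_\mu^t$ is $\mathcal F_{t-1}$-measurable, the $X_t$ are martingale differences, and for some $C\in\mathcal U_C$,

$$
\Gamma_t:=\mathbb E[X_tX_t^\top]\preceq\sigma(x)^2C_t\quad\text{for all }t.
$$

**Lemma 2.1.** *The infimum in (1) equals the infimum over all admissible processes.*

*Proof.* Every law in $\mathcal P$ gives an admissible process. Conversely, take an admissible process and write $w=w(x)$, $\sigma=\sigma(x)$. Choose $\Sigma\in\mathcal U_\Sigma$ with $w^\top\Sigma w=\sigma^2$. Put $u=\Sigma w/\sigma^2$, or $u=0$ if $\sigma=0$. Then $\sigma^2uu^\top\preceq\Sigma$, so $C_t\otimes\Sigma-\Gamma_t\otimes uu^\top\succeq0$.

Given $\theta\in(0,1)$, let $N_t$ be centered random matrices with these covariances that vanish with probability at least $1-\theta$. Take them independent of each other and of $\mathcal F_T$. Then $\Xi_t=M_t+X_tu^\top+N_t$ satisfies (2) in the enlarged filtration, and $\Xi_tw=\zeta_t$ for all $t$ with probability at least $1-T\theta$. Let $\theta\downarrow0$. □

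Let $\mathcal G$ be the class of functions $F:\mathbb R^d\to\{-\infty\}\cup[0,\infty)$. Write $F_+=\max\{F,0\}$ and $\operatorname{dom}F=\{F\ge0\}$. For $A\in\mathbb S^d_+$, put $\mathcal E(F,A)=-\infty$ if $F(0)=-\infty$, and otherwise

$$
\mathcal E(F,A)=\Big(\inf_X\ \mathbb E\big[F_+(X)^3+X^\top AX\big]\Big)^{1/3}, \tag{3}
$$

where $X$ ranges over centered random vectors with finitely many values. In both cases $\mathcal E(F,A)\le F(0)$, and the infimum in (3) equals $\mathcal E(F,A)_+^3$.

This infimum is the value at $0$ of the convex envelope of a finite nonnegative function. A subgradient $\ell$ of the envelope at $0$ satisfies

$$
F_+(s)^3+s^\top As\ge\mathcal E(F,A)_+^3+\ell^\top s\qquad\text{for all }s. \tag{4}
$$

If $A\succ0$, completing the square gives a vector $a$ such that

$$
F_+(s)^3\ge r^2-(s-a)^\top A(s-a),\qquad r^2=\mathcal E(F,A)_+^3+a^\top Aa. \tag{5}
$$

The next lemma plays the part that the Prékopa and Borell–Brascamp–Lieb inequalities [4, 12] play for a known distribution. Its first step uses contact points, as in John's ellipsoid theorem.

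**Lemma 2.2.** *Let $\lambda_0,\lambda_1>0$ with $\lambda_0+\lambda_1=1$, and let $A_0,A_1\in\mathbb S_+^d$. Suppose that $F,F_0,F_1\in\mathcal G$, that $F$ is concave, and that*

$$
F(\lambda_0s+\lambda_1s')\ge\lambda_0F_0(s)+\lambda_1F_1(s')\quad\text{for all }s,s'.
$$

*Then*

$$
\mathcal E(F,\lambda_0A_0+\lambda_1A_1)\ge\lambda_0\mathcal E(F_0,A_0)+\lambda_1\mathcal E(F_1,A_1).
$$

*Proof.* Since $\mathcal E(F,A+\theta I)\downarrow\mathcal E(F,A)$ as $\theta\downarrow0$, we may assume $A_0,A_1\succ0$. After a linear change of variables, $\lambda_0A_0+\lambda_1A_1=I$.

We may also assume that the right-hand side is positive. Then $F_0(0),F_1(0)\ge0$, and by (5) one of $F_0,F_1$ exceeds a positive constant near $0$. So does $F$, and therefore $e:=\mathcal E(F,I)>0$.

*Step 1: contact points.* By (5), there is $a$ with

$$
\varphi(s):=r^2-\|s-a\|^2\le F_+(s)^3,\qquad r^2=e^3+\|a\|^2.
$$

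For centered $X$ we have $\mathbb E\varphi(X)=e^3-\mathbb E\|X\|^2$. Hence $\psi=F_+^3-\varphi\ge0$ satisfies $\inf_X\mathbb E\psi(X)=0$.

As $\psi\ge-\varphi$, a minimizing sequence has bounded second moments. It therefore has a weak limit point that is centered and is carried by the compact set $K$ on which the lower semicontinuous hull of $\psi$ vanishes. Thus there are finitely many $s_i\in K$ and weights $p_i>0$ with $\sum p_i=1$ and $\sum p_is_i=0$.

Put $z_i=s_i-a$ and $\varphi_i=r^2-\|z_i\|^2$. Since $s_i\in K$, the lower semicontinuous hull of $F_+^3$ equals $\varphi_i$ at $s_i$, so $\varphi_i\ge0$. We claim that

$$
\tfrac32\varphi_i^{2/3}F(s)+z_i^\top s\le\tfrac32\varphi_i+z_i^\top s_i\qquad(s\in\operatorname{dom}F). \tag{6}
$$

If $\varphi_i>0$, then $s_i$ lies in the open ball $\{\varphi>0\}\subset\operatorname{dom}F$. On this ball $F$ is continuous and $F\ge\varphi^{1/3}$, with equality at $s_i$. Every supergradient of $F$ at $s_i$ therefore equals $-\frac23\varphi_i^{-2/3}z_i$, which gives (6).

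If $\varphi_i=0$, then $s_i$ lies on the boundary of the ball. It is not interior to $\operatorname{dom}F$, because $F$ is continuous and positive on that interior. A hyperplane supporting $\operatorname{dom}F$ at $s_i$ also supports the ball, so its outer normal is $z_i$. This again gives (6).

For $G\in\mathcal G$ with $G(0)\ge0$ and for $B\succ0$, define

$$
L(G,B)=\sum_ip_i\sup_{s\in\operatorname{dom}G}\Big\{\tfrac32\varphi_i^{2/3}G(s)+z_i^\top s\Big\}+\frac12\sum_ip_is_i^\top Bs_i .
$$

The hypothesis, (6) and $\sum p_iz_i^\top s_i=\sum p_i\|s_i\|^2$ give

$$
\lambda_0L(F_0,A_0)+\lambda_1L(F_1,A_1)\le L(F,I)\le\tfrac32\sum_ip_i(\varphi_i+\|s_i\|^2)=\tfrac32e^3 .
$$

It remains to prove that

$$
L(G,B)\ge\tfrac32e^2\,\mathcal E(G,B). \tag{7}
$$

*Step 2: proof of (7).* Put $g=\mathcal E(G,B)$. If $g=0$, take $s=0$ in each supremum. Let $g>0$ and $R=B^{-1/2}$. By (5), there is a vector $b$ such that

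$$
G_+\big(R(b+u)\big)^3\ge\rho^2-\|u\|^2\quad\text{for all }u,\qquad\rho^2=g^3+\|b\|^2 .
$$

Since $\|z_i\|^2+\varphi_i=r^2>0$, there is $\kappa_i>0$ with

$$
\|Rz_i\|^2\kappa_i^{-4}+\varphi_i\kappa_i^{-3}=\rho^2.
$$

Take $u=Rz_i/\kappa_i^2$, approached from inside the ball $\|u\|<\rho$ if $\varphi_i=0$. The $i$-th supremum is then at least

$$
\frac{3\varphi_i}{2\kappa_i}+\frac{\|Rz_i\|^2}{\kappa_i^2}+b^\top Rz_i
=\frac{\varphi_i}{\kappa_i}+\frac{\|Rz_i\|^2}{2\kappa_i^2}+\frac{\rho^2\kappa_i^2}{2}+b^\top Rz_i .
$$

Set

$$
\kappa=\Big(\sum_ip_i\kappa_i^2\Big)^{1/2},\qquad \bar z=\sum_ip_iz_i=-a,\qquad z_{ij}=\frac1\kappa\Big(\frac{\kappa_j}{\kappa_i}z_i-\frac{\kappa_i}{\kappa_j}z_j\Big).
$$

We have $b^\top R\bar z+\kappa^2\|b\|^2/2\ge-\|R\bar z\|^2/(2\kappa^2)$. Expanding squares shows that

$$
\sum_ip_i\frac{\|Rz_i\|^2}{\kappa_i^2}-\frac{\|R\bar z\|^2}{\kappa^2}=\frac12\sum_{i,j}p_ip_j\|Rz_{ij}\|^2,
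$$

$$
\sum_ip_is_i^\top Bs_i=\frac12\sum_{i,j}p_ip_j\|R^{-1}(z_i-z_j)\|^2 .
$$

Combining these relations with $\|Ru\|^2+\|R^{-1}u'\|^2\ge2u^\top u'$, we get

$$
L(G,B)\ge\sum_ip_i\frac{\varphi_i}{\kappa_i}+\frac{\kappa^2g^3}{2}+\frac12\sum_{i,j}p_ip_jz_{ij}^\top(z_i-z_j). \tag{8}
$$

By symmetry and $\|z_i\|^2=r^2-\varphi_i$, the last term equals

$$
\frac1\kappa\sum_{i,j}p_ip_j\frac{\kappa_j}{\kappa_i}\big(r^2-z_i^\top z_j\big)-\frac{\sum_jp_j\kappa_j}{\kappa}\sum_ip_i\frac{\varphi_i}{\kappa_i}.
$$

The numbers $r^2-z_i^\top z_j$ are nonnegative and symmetric in $i,j$, and $\kappa_j/\kappa_i+\kappa_i/\kappa_j\ge2$. The double sum is thus at least $r^2-\|\bar z\|^2=e^3$. Also $\sum p_j\kappa_j\le\kappa$. Hence (8) and the arithmetic-geometric mean inequality yield

$$
L(G,B)\ge\frac{e^3}{\kappa}+\frac{\kappa^2g^3}{2}\ge\frac32e^2g.\qquad\square
$$

Let $\omega=(x,\eta,\Lambda)$ range over $\mathbb R^n\times[0,\infty)\times(\mathbb S^d_+)^T$. Put $f_T(\omega,h_T)=\eta$ if $(x,h_T)\in\mathcal S$, and $f_T(\omega,h_T)=-\infty$ otherwise. For $t=T,\dots,1$, define

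$$
\begin{aligned}
\hat f_t(\omega,h_{t-1},\zeta)&=\sup_{y\in Y}f_t(\omega,h_{t-1},\zeta,y),\\
f_{t-1}(\omega,h_{t-1})&=\inf_{M\in\mathcal U_\mu^t}\mathcal E\big(\hat f_t(\omega,h_{t-1},Mw(x)+\cdot\,),\ \Lambda_t\big).
\end{aligned} \tag{9}
$$

Iterated envelopes are a standard device for martingale inequalities, going back to Burkholder; see [1]. The point here is their concavity in $\omega$. Our main result is the following.

**Theorem 2.3.** *Let $\mathcal S$ be closed and convex, let $\mathcal P$ be given by (2), and assume (C1). Then $f_0$ is concave. For every $\varepsilon\in(0,1)$, DRCCP (1) is equivalent to the convex program*

$$
\begin{aligned}
\min_{x,v,\eta,\Lambda}\quad&c^\top x\\
\text{s.t.}\quad&\sigma(x)\le v\le f_0(x,\eta,\Lambda),\\
&\delta^*(\Lambda\,|\,\mathcal U_C)+(1-\varepsilon)\frac{\eta^3}{v^2}\le v,\\
&\eta\ge0,\quad\Lambda_1,\dots,\Lambda_T\succeq0,\quad x\in\chi .
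\end{aligned} \tag{10}
$$

*Here $0/0=0$, and $\eta^3/0=+\infty$ for $\eta>0$. More precisely, $x$ admits a feasible policy in (1) if and only if it extends to a feasible point of (10).*

*Proof.* We first record four properties of (9), each by backward induction.

- The values of $f_t$ lie in $\{-\infty\}\cup[0,\eta]$.
- Replacing $(\eta,\Lambda)$ by $(\kappa\eta,\kappa^3\Lambda)$ with $\kappa>0$ multiplies $f_t$ by $\kappa$.
- $f_t$ is upper semicontinuous in $h_t$. Maximization over the compact set $Y$ preserves this property. For fixed $M$, the expression $\mathcal E(\cdots)$ equals $-\infty$ on an open set, and elsewhere it is an infimum of upper semicontinuous functions.
- $f_t$ is jointly concave in $(\omega,h_t)$. This is clear for $f_T$ and passes to $\hat f_t$. Since $w$ is affine, Lemma 2.2 gives concavity of $\mathcal E(\cdots)$ for each fixed $M$. An infimum of concave functions is concave.

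Since $\eta^3/v^2$ is the perspective of a convex function, (10) is a convex program.

*Sufficiency.* Let $(x,v,\eta,\Lambda)$ be feasible for (10). An upper semicontinuous function on the product of a metric space and a compact metric space has a Borel selector of maximizers over the second factor [2, Proposition 7.33]. So there is a policy attaining the suprema in (9).

Take any admissible process. Integrating (4) against the conditional law of $X_t$ gives

$$
\mathbb E\big[f_t(\omega,h_t)_+^3+X_t^\top\Lambda_tX_t\mid\mathcal F_{t-1}\big]\ge f_{t-1}(\omega,h_{t-1})_+^3 .
$$

Write $\pi$ for the probability that $(x,h_T)\in\mathcal S$. Taking expectations and summing over $t$ yields

$$
\eta^3\pi+v^2\delta^*(\Lambda\,|\,\mathcal U_C)\ge f_0(\omega)^3\ge v^3 .
$$

If $v>0$, then $\eta\ge v>0$, and the second constraint of (10) gives $\pi\ge1-\varepsilon$. If $v=0$, then every $X_t$ vanishes. The inequality $\mathcal E(F,A)\le F(0)$ then gives $f_T\ge\dots\ge f_0\ge0$ along almost every path, so $\pi=1$. By Lemma 2.1, the policy is feasible.

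*Necessity.* Let $(x,y)$ be feasible for (1), and write $\sigma=\sigma(x)$.

Suppose first that $\sigma=0$. If $f_{t-1}=-\infty$ at some history, then there is $M\in\mathcal U^t_\mu$ for which $\zeta_t=Mw(x)$ makes $f_t=-\infty$, whatever $y_t$ is. Thus $f_0(x,0,0)=-\infty$ would produce a deterministic admissible path that is unsafe. Hence $(x,0,0,0)$ is feasible for (10).

Now let $\sigma>0$. Consider all processes $\zeta_t=M_tw(x)+X_t$ as above on finite probability spaces, without the covariance bound. Let $\mathcal A$ be the set of their pairs $(\pi,\Gamma)$ under the policy $y$. It is convex, because two processes can be mixed by an $\mathcal F_0$-measurable coin toss. By Lemma 2.1,

$$
\inf\big\{\pi:\ (\pi,\Gamma)\in\mathcal A,\ C\in\mathcal U_C,\ \Gamma_t\preceq\sigma^2C_t\ \text{for all }t\big\}\ge1-\varepsilon .
$$

The choice $X=0$ and (C1) give Slater's condition. So there are multipliers $\Lambda_t\succeq0$ with

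$$
\pi+\langle\Lambda,\Gamma\rangle\ge1-\varepsilon+\sigma^2\delta^*(\Lambda\,|\,\mathcal U_C)\qquad\text{on }\mathcal A. \tag{11}
$$

Put $\omega=(x,1,\Lambda)$ and fix $\theta>0$. Build a process forward in time. At each history reached, use (9) to choose $M$ and a centered, finitely valued $X$ such that

$$
\mathbb E\big[\hat f_t(\omega,h_{t-1},Mw(x)+X)_+^3+X^\top\Lambda_tX\big]\le f_{t-1}(\omega,h_{t-1})_+^3+\theta .
$$

Since $f_t\le\hat f_t$, this process has $\pi+\langle\Lambda,\Gamma\rangle\le f_0(\omega)_+^3+T\theta$. Letting $\theta\downarrow0$ in (11), we obtain

$$
f_0(\omega)^3\ge1-\varepsilon+\sigma^2\delta^*(\Lambda\,|\,\mathcal U_C)>0 .
$$

With $\kappa=\sigma/f_0(\omega)$, homogeneity shows that $(x,\sigma,\kappa,\kappa^3\Lambda)$ is feasible for (10). □

**Remark 2.1.** The exponent $1/3$ in (3) cannot be increased. Let $d=1$, and let $F$ be a large constant on $[-l,u]$ and $-\infty$ elsewhere, with $l,u>0$. The infimum in (3) is then $Alu$, and $(Alu)^\alpha$ is not concave in $(A,l,u)$ for $\alpha>1/3$.

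**2.1. Examples.** We give two models covered by Theorem 2.3.

**Example 2.1.** Without recourse, (1) includes every joint linear constraint

$$
w_i^0(x)+\sum_{t=1}^Ta_{it}^\top\Xi_tw(x)\le0,\qquad i=1,\dots,m,
$$

with affine $w_i^0$. It also includes nonlinear constraints $g(x,\zeta_1,\dots,\zeta_T)\le0$ with $g$ lower semicontinuous and jointly quasiconvex.

**Example 2.2.** Let $k=1$ and $w\equiv1$. Consider the system $z_t=Az_{t-1}+By_{t-1}+\zeta_t$ with $x=(z_0,y_0)$ and closed convex sets $K_t$. The points $x$ from which some feedback law keeps $z_t\in K_t$ for all $t$, with worst-case probability at least $1-\varepsilon$, form a convex set. The feedback need not be affine.

**3. DRCCP under the general state covariance information.** We do not claim that (9) can be evaluated efficiently in general. In this section we replace it by a single conic program. Assume that there is no recourse, that $\mathcal U_\mu^t=\{M_t\}$, and that the safe set is given by

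$$
w_i^0(x)+a_i^\top(\zeta_1+\dots+\zeta_{t(i)})\le0,\qquad i=1,\dots,m, \tag{12}
$$

where $w_i^0$ is affine, $a_i\ne0$ and $1\le t(1)\le\dots\le t(m)\le T$.

Let $\mathcal U_D$ be a nonempty convex compact set of $T$-tuples of positive definite matrices, and take

$$
\mathcal U_C=\big\{C\in(\mathbb S_+^d)^T:\ \text{for some }D\in\mathcal U_D,\ \ C_1+\dots+C_t\preceq D_t\ \text{for all }t\big\}. \tag{13}
$$

This set satisfies (C1). Put

$$
b_i(x)=-w_i^0(x)-a_i^\top\sum_{t\le t(i)}M_tw(x).
$$

For $b\in\mathbb R^m_+$, define $\Psi(b)\ge0$ by

$$
\begin{aligned}
\Psi(b)^2=\inf\quad&\vartheta\\
\text{s.t.}\quad&Z_i=\begin{pmatrix}Q_i&z_i\\z_i^\top&p_i\end{pmatrix}\succeq0,\quad a_i^\top z_i\ge p_ib_i\quad(i\le m),\\
&\sum_{i:\,t(i)\le t}Z_i\preceq\begin{pmatrix}H_t&0\\0&1\end{pmatrix}\quad(t\le T),\\
&\sum_ip_i=\varepsilon,\qquad H\in\vartheta\,\mathcal U_D,\qquad\vartheta\ge0 .
\end{aligned} \tag{14}
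$$

Apart from the description of $\mathcal U_D$, this program has $m+T$ matrix inequalities of order $d+1$. It is a semidefinite program whenever $\mathcal U_D$ is given by linear matrix inequalities. It is a multi-period version of the Chebyshev bound of Vandenberghe et al. [15].

**Theorem 3.1.** *Under the assumptions of this section, $\Psi$ is concave on $\mathbb R^m_+$, and DRCCP (1) is the convex program*

$$
\min\ c^\top x\quad\text{s.t.}\quad b(x)\ge0,\quad\sigma(x)\le\Psi(b(x)),\quad x\in\chi. \tag{15}
$$

*Proof.* Write $b=b(x)$ and $\sigma=\sigma(x)$. By Lemma 2.1, we must consider the constraints $a_i^\top S_{t(i)}\le b_i$ for martingales with $S_0=0$ and $\mathbb E[S_tS_t^\top]\preceq\sigma^2D_t$, where $D\in\mathcal U_D$. The zero martingale shows that $b\ge0$ is necessary, so assume it.

Suppose some martingale has violation probability $\varepsilon'>\varepsilon$. Then $\sigma>0$. Let $E_i\in\mathcal F_{t(i)}$ be the event that $i$ is the first violated index. Put $\tilde S_t=(S_t^\top,1)^\top$ and

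$$
Z_i=\mathbb E\big[\tilde S_{t(i)}\tilde S_{t(i)}^\top1_{E_i}\big].
$$

The conditional Jensen inequality gives

$$
\sum_{t(i)\le t}Z_i\preceq\mathbb E[\tilde S_t\tilde S_t^\top]\preceq\operatorname{diag}(\sigma^2D_t,1).
$$

So the matrices $(\varepsilon/\varepsilon')Z_i$ are feasible for (14) with $\vartheta=\sigma^2\varepsilon/\varepsilon'$. Hence $\Psi(b)<\sigma$.

Conversely, suppose $\Psi(b)<\sigma$. Take a feasible point of (14) with $\vartheta<\sigma^2$ and $H=\vartheta D$. Each matrix

$$
\operatorname{diag}(\sigma^2D_t,1)-\sum_{t(i)\le t}Z_i
$$

is positive definite. Indeed, it dominates $\operatorname{diag}((\sigma^2-\vartheta)D_t,0)$ and its last diagonal entry is positive. We may therefore add to each $Z_i$ a small positive multiple of $(u_i^\top,1)^\top(u_i^\top,1)$, where $a_i^\top u_i>b_i$, and keep these matrices positive definite. Afterwards $p_i>0$, $a_i^\top z_i>p_ib_i$ and $\varepsilon<\sum p_i<1$.

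Let $J$ equal $i$ with probability $p_i$, and $0$ with the remaining probability. Put $\xi_i=z_i/p_i$ and choose $\xi_0$ so that $\mathbb E\xi_J=0$. Let $\mathcal F_t$ be generated by the events $\{J=i\}$ with $t(i)\le t$, and set $S_t=\mathbb E[\xi_J\mid\mathcal F_t]$. With all sums taken over $t(i)\le t$, the Schur complement gives

$$
\mathbb E[S_tS_t^\top]=\sum\frac{z_iz_i^\top}{p_i}+\frac{(\sum z_i)(\sum z_i)^\top}{1-\sum p_i}\preceq\sigma^2D_t .
$$

This martingale violates a constraint whenever $J\neq0$, so $x$ is infeasible. This proves (15).

Finally, apply Theorem 2.3 with decision vector $(b,v)$, $k=1$, $w=v$, $\mathcal U_\Sigma=\{1\}$ and zero means. It shows that $\{(b,v):b\ge0,\ |v|\le\Psi(b)\}$ is convex. Hence $\Psi$ is concave. □

**Example 3.1.** Let $d=1$, so that (12) describes a reservoir with moving upper and lower limits. Suppose that instead of (13) we have $\mathcal U_C=\{(\nu_1^2,\dots,\nu_T^2)\}$ with $\nu_t>0$. Then (15) is still exact, with $D_t=\sum_{j\le t}\nu_j^2$.

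Only the converse part of the proof needs an addition. For the martingale built there, let $V_t=\mathbb ES_t^2$. Let the $U_t$ be uniform on $[V_{t-1},V_t]$ and independent of each other and of $J$. Then

$$
N(u)=\sum_t(S_t-S_{t-1})1_{\{U_t\le u\}}
$$

is a martingale with $\mathbb EN(u)^2=\min\{u,V_T\}$. The increments of $S'_t=N(\sigma^2D_t)$ thus have variances at most $\sigma^2\nu_t^2$. On $\{J=i\}$ we have $S'_{t(i)}=\xi_i$, because $V_t\le\sigma^2D_t$ and $S$ is constant from time $t(i)$ on.

**4. DRCCP for running sums under the general conditional moments information.** We now allow general mean sets again. Let $d=1$, $\Xi_t=\xi_t^\top$ and $\mathcal U_C=\{(\nu_1^2,\dots,\nu_T^2)\}$ with $\nu_t>0$. Without recourse, consider

$$
\min_{x\in\chi}\ c^\top x\quad\text{s.t.}\quad\inf_{\mathbb P\in\mathcal P}\mathbb P\Big(w_t^0(x)+w(x)^\top\sum_{j\le t}\xi_j\le0\ \text{ for all }t\Big)\ge1-\varepsilon, \tag{16}
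$$

where the $w_t^0$ are affine.

We need a sharp bound for a moving boundary. Marshall [11] treated a constant boundary and the case of two periods. The proof below follows the submartingale method of [3].

**Lemma 4.1.** *Let $0<b_1\le\dots\le b_T$. Starting from $s_0=1$ and $\alpha_0=0$, define*

$$
q_t=\frac{\nu_ts_{t-1}^2}{b_t+\alpha_{t-1}},\qquad \alpha_t=\alpha_{t-1}+\nu_tq_t,\qquad s_t=\sqrt{s_{t-1}^2+q_t^2}.
$$

*Every martingale with $S_0=0$ and $\mathbb E(S_t-S_{t-1})^2\le\nu_t^2$ satisfies*

$$
\mathbb P(S_t<b_t\text{ for all }t)\ge s_T^{-2}.
$$

*Equality holds for a martingale that stays constant once it reaches the boundary.*

*Proof.* We first build the extremal martingale. Before reaching the boundary it sits at $-\alpha_{t-1}$ at time $t-1$. It jumps to $b_t$ with conditional probability $q_t^2/s_t^2$ and then stops. Otherwise it moves to $-\alpha_t$. This step has conditional mean $0$ and conditional variance $\nu_t^2s_{t-1}^2$. The probability of not having stopped by time $t$ is $s_t^{-2}$, so the increments have variances $\nu_t^2$.

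Put $F_t(u)=\sum_{j\ge t}\lambda_j(u+\alpha_j)^2$, and choose $\lambda_T,\dots,\lambda_1$ in turn so that $F_t(b_t)=1$. They are nonnegative, since inductively $F_{t+1}(b_t)\le F_{t+1}(b_{t+1})=1$.

For any martingale as in the statement, let $J$ be the first $t$ with $S_t\ge b_t$. By the conditional Jensen inequality,

$$
\begin{aligned}
\mathbb P(J\le T)&\le\sum_t\mathbb E\big[F_t(S_t)1_{\{J=t\}}\big]\\
&\le\sum_j\lambda_j\mathbb E\big[(S_j+\alpha_j)^2\,1_{\{J\le j\}}\big]
\le\sum_j\lambda_j\Big(\alpha_j^2+\sum_{t\le j}\nu_t^2\Big).
\end{aligned}
$$

All three inequalities are equalities for the martingale constructed above. So the right-hand side is $1-s_T^{-2}$. □

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$, DRCCP (16) is equivalent to the convex program*

$$
\begin{aligned}
\min_{x,b,q,s}\quad&c^\top x\\
\text{s.t.}\quad&w_t^0(x)+\sum_{j\le t}\delta^*(w(x)\,|\,\mathcal U_\mu^j)+b_t\le0&&(t\le T),\\
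&\nu_ts_{t-1}^2\le q_t\Big(b_t+\sum_{j<t}\nu_jq_j\Big),\quad\sqrt{s_{t-1}^2+q_t^2}\le s_t&&(t\le T),\\
&\sigma(x)\le s_0,\quad\sqrt{1-\varepsilon}\,s_T\le s_0,\\
&0\le b_1\le\dots\le b_T,\quad q\ge0,\quad x\in\chi .
\end{aligned} \tag{17}
$$

*Proof.* The second line of constraints consists of second-order cone constraints, so (17) is convex. Put

$$
\beta_t=-w_t^0(x)-\sum_{j\le t}\delta^*(w(x)\,|\,\mathcal U^j_\mu).
$$

The largest drifts are the worst. By Lemma 2.1, $x$ is therefore feasible exactly when $\mathbb P(S_t\le\beta_t\text{ for all }t)\ge1-\varepsilon$ for every martingale starting at $0$ with increment variances at most $\sigma(x)^2\nu_t^2$.

Take a feasible point of (17). If $s_0=0$, then $\sigma(x)=0$ and $\beta\ge0$, so $x$ is feasible. Otherwise rescale so that $s_0=1$. Then $b_1>0$ and all $q_t>0$. We may lower the $s_t$ until $s_t^2=s_{t-1}^2+q_t^2$. Define $\tilde\nu_t$ recursively by

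$$
\tilde\nu_ts_{t-1}^2=q_t\Big(b_t+\sum_{j<t}\tilde\nu_jq_j\Big).
$$

By induction, $\tilde\nu_t\ge\nu_t$. Lemma 4.1, applied with $\tilde\nu$, bounds the probability of safety from below by $s_T^{-2}\ge1-\varepsilon$.

Conversely, let $x$ be feasible. The zero martingale gives $\beta\ge0$. If $\sigma(x)=0$, take $b,q,s$ equal to zero. Otherwise rescale so that $\sigma(x)=1$, and put $b_t=\min_{j\ge t}\beta_j$.

Apply Lemma 4.1 to the boundary $b_t+\theta$ with $\theta>0$. Its extremal martingale, once stopped at $b_t+\theta$, exceeds $\beta_j$ at some time $j\ge t$. Hence $s_T^{-2}\ge1-\varepsilon$. The vectors $q$ and $s$ are therefore bounded as $\theta\downarrow0$, and any limit point is feasible for (17) together with $(x,b)$. □

**Remark 4.1.** Put $\tau=\sqrt{(1-\varepsilon)/\varepsilon}$. For $T=1$ and $\nu_1=1$, eliminating $b,q,s$ from (17) leaves

$$
w^0_1(x)+\delta^*(w(x)\,|\,\mathcal U^1_\mu)+\tau\sqrt{\delta^*(w(x)w(x)^\top|\,\mathcal U_\Sigma)}\le0 .
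$$

This is the constraint of [6, Theorem 2.2] with its auxiliary variables eliminated.

**Remark 4.2.** Convexity can fail if each period has its own vector $w_t(x)$. Take two scalar martingale differences of unit variance and the constraints

$$
x_1\xi_1\le x_3,\qquad x_1\xi_1+x_2\xi_2\le x_4.
$$

The points $(2,0,2\tau,2\tau)$ and $(0,2,0,2\tau)$ are feasible by Cantelli's inequality. At their midpoint, Lemma 4.1 gives $q_1=1/\tau$ and $q_2>0$, so $s_2^{-2}<1-\varepsilon$. This persists for a slightly higher boundary, so the midpoint is infeasible.

**4.1. An application to risk management.** Let $x$ be a portfolio and $\xi_t$ the vector of gains in period $t$. Let $V(x)$ be the least $\gamma$ such that the cumulative loss stays at most $\gamma$ at *all* dates, with worst-case probability at least $1-\varepsilon$. Theorem 4.2, with $w=-x$ and $w_t^0=-\gamma$, gives an exact convex program for minimizing $V$.

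If $\delta^*(-x\,|\,\mathcal U_\mu^t)\ge0$ for all $t$, then the boundary $b$ in its proof is constant. Lemma 4.1 then has $q_t=\nu_t/b_1$, and so

$$
V(x)=\sum_t\delta^*(-x\,|\,\mathcal U_\mu^t)+\tau\,\sigma(x)\Big(\sum_t\nu_t^2\Big)^{1/2}. \tag{18}
$$

The last example shows that the conditional information can be worth an unbounded factor. It adapts the Hilbert matrix construction for the sharpness of the Rademacher–Menshov theorem; see [9].

**Example 4.1.** Let the losses $X_1,\dots,X_T$ have mean zero and covariance matrix $I$. If they are martingale differences, (18) gives the margin $\tau\sqrt T$. If only the mean and covariance are used, every safe margin is at least

$$
\tau\sqrt T\cdot\frac{\log T}{\pi\sqrt2}.
$$

To see this, let $H_{ti}=1/(i-t+\frac12)$. This Toeplitz matrix has a symbol of constant modulus $\pi$, so $\|H\|\le\pi$. Let $J$ be uniform on the $N\ge T/2$ integers in $[T/2,T]$. For $\varepsilon'\in(\varepsilon,1)$, let $R$ be an independent two-point variable with mean $0$ and variance $1$ that equals $\tau'=\sqrt{(1-\varepsilon')/\varepsilon'}$ with probability $\varepsilon'$.

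The vector $X_t=R\sqrt N\,H_{tJ}/\pi$ is centered and has covariance at most $I$. On $\{R=\tau'\}$,

$$
\sum_{t\le J}X_t\ge\frac{\tau'\sqrt N}{\pi}\log(2J+1)\ge\frac{\tau'\sqrt T\log T}{\pi\sqrt2}.
$$

Complete the covariance to $I$ by rare noise as in Lemma 2.1, and let $\varepsilon'\downarrow\varepsilon$.

**5. Conclusions.** We have extended the convex reformulation of [6] from one linear inequality in one period to jointly convex constraints over many periods with adaptive recourse, under the information set (2) and condition (C1). Theorems 3.1 and 4.2 give computable forms for linear state constraints and for running sums. Remark 4.2 shows that the common vector $w(x)$ cannot simply be dropped.

Two questions are left open. We have not determined the complexity of evaluating (9) for general information sets. We also do not know whether the convex set in (15) has a semidefinite representation of polynomial size for arbitrary $T$.
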